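\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Space-filling Kernels for Density-based Exploration on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-based exploration, the exploration rule of the BOKE algorithm, places each new point at a minimizer of a kernel density estimate. It is known to fill a convex body up to gaps of the order of the bandwidth. We ask on which convex bodies some kernel closes the gaps completely at every fixed bandwidth. In the plane, for Lipschitz positive definite kernels with mild decay and directional derivatives at the origin, the answer is exactly the triangles and the parallelograms. In every dimension, only polytopes admit such a kernel. For each product of simplices we construct one, with fill distance $O(t^{-1/(3d)})$ after $t$ points. A curved piece of boundary rules out non-Lipschitz positive definite kernels as well. Finally, for the Gaussian and other standard isotropic kernels, we determine the exact order of the fill distance under a decreasing bandwidth. With Silverman's rule it is $t^{-1/(d+4)}$.

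\medskip
\noindent\textbf{Keywords:} density-based exploration, fill distance, positive definite kernel, equilibrium measure, polytope.
\end{abstract}

\section{Introduction}

A global optimization algorithm must eventually sample every part of its decision set. The BOKE algorithm of Zhu et al.\ \cite{boke} relies for this on \emph{density-based exploration} (DE), which selects a minimizer of the kernel density estimate of the points already sampled. DE requires no matrix inversion, and in the experiments of \cite{boke} its fill distance at a fixed bandwidth is comparable to that of greedy Gaussian process variance maximization. For compactly supported kernels with bandwidth $\ell$, Zhu et al.\ prove that the fill distance eventually becomes $O(\ell)$, and that it tends to zero under a suitable data-dependent bandwidth schedule.

This raises a natural question. \emph{On which decision sets is there a kernel for which DE is space-filling at every fixed bandwidth?} Such a kernel would need no bandwidth schedule. Three lines of work bear on the question.

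The first concerns other greedy designs. For Sobolev kernels, the P-greedy algorithm \cite{dsw} attains the optimal fill distance $\Theta(t^{-1/d})$ at a fixed bandwidth on any convex body \cite{wsh}. Greedy minimization of a potential is well studied for singular kernels, such as Riesz and Green kernels \cite{ls,bkms}. The kernels of DE are bounded.

The second is kernel herding \cite{cws,blo,pz,pronzato}, which approximates a prescribed measure by subtracting its potential from the density estimate. DE subtracts nothing. As a result, it can be space-filling for a positive definite kernel only if some probability measure on the decision set has constant potential there.

The third concerns such measures, known after normalization as positive weight measures. They exist on intervals for convex decreasing kernels \cite{hajek}, and hence on boxes for products of these kernels; see also \cite{lm}. Leinster and Roff \cite[Section 8]{lr} observe that they appear to be rare, and that none exists on a three-dimensional ball for $e^{-\|x\|}$. For that kernel, Dajani \cite{dajani} determines the support of the minimum-energy measure on disks and three-dimensional balls. Finch \cite[Lemma A.9]{finch} excludes constant potentials for the Euclidean distance on polygons. These negative results each treat one kernel. We know of no earlier obstruction that applies to all kernels on a given body, and of no positive example on a simplex.

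In this paper, we show that the answer is governed by the shape of the decision set. (i) We construct a kernel on the simplex from the cost of one-way transport around a random cycle. It makes DE space-filling at every bandwidth, and tensor products extend this to all products of simplices. (ii) We prove that a Lipschitz positive definite kernel can succeed at small bandwidths only on a polytope, and that a curved piece of boundary defeats continuous ones too. (iii) We complete the classification in the plane, where exactly the triangles and parallelograms remain. (iv) For standard isotropic kernels, we show that the fill distance has exactly the order of the bandwidth. This settles, for DE with these kernels, the question of its decay rate raised in the conclusions of \cite{boke}.

The paper is organized as follows. Section~\ref{sec:background} formulates the problem and relates it to equilibrium measures. Section~\ref{sec:kernel} constructs the kernel for simplices. Section~\ref{sec:obstruction} proves the obstructions, the planar classification, and the rate for isotropic kernels. Section~\ref{sec:conclusions} discusses what remains open.

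\section{Background}
\label{sec:background}

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is an open ball, and $\hat g(\xi)=\int g(x)e^{\ii\xi\cdot x}\dd x$. Measures are nonnegative unless stated otherwise. Design points are counted with multiplicity. The positive constants $c$ and $C$ may change from line to line.

\subsection{Problem formulation}

\begin{assumption}\label{as:domain}
The decision set $\X\subset\R^d$ is a convex body, that is, compact and convex with an interior point.
\end{assumption}

This assumption is in force throughout. Fix a ball $B(x_\circ,r_0)\subset\X$ and let $D$ be the diameter of $\X$. By convexity,
\begin{equation}\label{eq:cone}
B\bigl(z+\gamma(x_\circ-z),\gamma r_0\bigr)\subset\X\cap B(z,\gamma D)
\qquad\text{for } z\in\X,\ 0<\gamma\le1.
\end{equation}

Given a kernel $\Psi$ and bandwidths $\ell_t>0$, a \emph{DE sequence} starts from any $x_1,\dots,x_{T_0}\in\X$, with $T_0\ge1$, and continues by
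\[
x_{t+1}\in\argmin_{x\in\X}W_t(x),\qquad W_t(x)=\sum_{i=1}^t\Psi\Bigl(\frac{x-x_i}{\ell_t}\Bigr).
\]
Ties are broken arbitrarily. The fill distance is $h_t=\max_{x\in\X}\min_{i\le t}\|x-x_i\|$. We say that $\Psi$ \emph{fills $\X$ at bandwidth $\ell$} if $h_t\to0$ for some DE sequence with $\ell_t\equiv\ell$. Our positive results hold for every DE sequence.

\begin{assumption}\label{as:kernel}
The kernel $\Psi:\R^d\to[0,1]$ is continuous and positive definite, with $\Psi(0)=1$. For all sufficiently large $\|x\|$ and all $\|x'-x\|\le1$,
\[
\Psi(x)\le C\|x\|^{-d-2},\qquad |\Psi(x)-\Psi(x')|\le C\|x-x'\|\,\|x\|^{-d-2}.
\]
\end{assumption}

\begin{assumption}\label{as:lip}
The kernel $\Psi$ is Lipschitz, and $N(x)=\lim_{r\to0^+}(1-\Psi(rx))/r$ exists for every $x$.
\end{assumption}

Positive definiteness need not be strict. By Bochner's theorem, it means that $\Psi(x)=\int e^{\ii\xi\cdot x}\dd\Lambda(\xi)$ for a symmetric probability measure $\Lambda$. The decay conditions are automatic under compact support. Both assumptions hold for the Gaussian kernel, $e^{-\|x\|}$, and $e^{-\|x\|_1}$.

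\subsection{Equilibrium measures}

Fix $\ell$ and write $k(x,y)=\Psi((x-y)/\ell)$. A signed measure $\zeta$ has potential $\int k(\cdot,y)\dd\zeta(y)$ and energy $\En(\zeta)=\iint k\dd\zeta\dd\zeta$. Let $\mu_\ell$ minimize the energy among probability measures on $\X$. Denote its energy by $E_\ell>0$ and its potential by $U_\ell$. The first-order optimality condition (see \cite[Theorem 4.3]{ams}) is
\begin{equation}\label{eq:kkt}
U_\ell\ge E_\ell\ \text{ on }\X,\qquad U_\ell=E_\ell\ \text{ on }\supp\mu_\ell.
\end{equation}
The next lemma is a form of the standard analysis of herding \cite{blo}, \cite[Theorem 1]{pronzato}. Its proof is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:herding}
Suppose Assumption~\ref{as:kernel} holds, and consider a DE sequence with $\ell_t\equiv\ell$.
\begin{enumerate}
\item[(a)] Every accumulation point lies in $\{U_\ell=E_\ell\}$. In particular, if $\Psi$ fills $\X$ at bandwidth $\ell$, then $U_\ell$ is constant on $\X$.
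\item[(b)] If a probability measure $\mu$ on $\X$ has constant potential on $\X$, then $\En(\sum_{i\le t}\delta_{x_i}-t\mu)\le T_0^2+t$ for $t\ge T_0$.
\end{enumerate}
\end{lemma}

\section{The cyclic transport kernel}
\label{sec:kernel}

This section defines a kernel adapted to the simplex and analyzes it in three steps. We find a measure with constant potential, prove positive definiteness, and bound the fill distance.

Put $p=d+1$ and $\Delta_L=\{y\in[0,\infty)^p:\sum_jy_j=L\}$. Points of $\Delta_L$, and vectors $z\in\R^p$ with $\sum_jz_j=0$, are identified with their first $d$ coordinates. Let $\sigma$ be one of the $d!$ permutations of $\{1,\dots,p\}$ that consist of a single cycle. The equations
\[
z_{\sigma(j)}=J_j-J_{\sigma(j)},\qquad 1\le j\le p,
\]
say that sending an amount $J_j$ from each site $j$ to $\sigma(j)$ produces the net change $z$. They determine $J$ up to an additive constant. Let $J^\sigma(z)$ be the solution with smallest entry zero, and define
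\begin{equation}\label{eq:kernel}
c_\sigma(z)=\sum_{j=1}^pJ_j^\sigma(z),\qquad
\Psi_\Delta(z)=\frac1{d!}\sum_\sigma e^{-c_\sigma(z)}.
\end{equation}
For $d=1$ this is $e^{-|z|}$. For $d=2$ it is $\frac12(e^{-2a-b}+e^{-a-2b})$, where $a,b$ are the two smallest of $|z_1|,|z_2|,|z_3|$. Other kernels on histograms have been obtained by summing over transport plans \cite{cuturi}.

Each $c_\sigma$ is continuous, piecewise linear and positively homogeneous, and $c_\sigma(z)\ge\max_j|z_j|$. This gives Assumption~\ref{as:lip} and the decay conditions of Assumption~\ref{as:kernel}.

\subsection{A measure with constant potential}

On the face of $\Delta_L$ where the coordinates outside a nonempty set $I$ vanish, take Lebesgue measure in any $|I|-1$ of the remaining coordinates. On a vertex this means a unit mass. Let $\nu_L$ be the sum of these measures over all faces, including $\Delta_L$ itself.

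\begin{proposition}\label{pro:constant}
For all $L>0$ and $x\in\Delta_L$, we have $\int\Psi_\Delta(y-x)\dd\nu_L(y)=d+1$.
\end{proposition}

\begin{proof}
We prove the identity for each term $e^{-c_\sigma}$. Relabel the sites so that $\sigma(j)=j+1$ modulo $p$. By continuity, we may assume that all coordinates of $x$ are positive. Write $J=J^\sigma(y-x)$ and $R_j=\{y\in\Delta_L:J_j=0\}$.

The sets $R_j$ cover $\Delta_L$. If $y\in R_j\cap R_{j'}$ with $j<j'$, then
\[
y_{j+1}+\dots+y_{j'}=x_{j+1}+\dots+x_{j'}\in(0,L).
\]
On each face, the left side is either a nonconstant affine function or identically $0$ or $L$. Hence the overlaps are $\nu_L$-null. By cyclic symmetry, it suffices to show that $R_p$ contributes $1$.

On $R_p$ we have $y_p=x_p+J_d>0$. On $\{y_p>0\}$, the measure $\nu_L$ is the product over $j\le d$ of the measures $\mathrm{d}y_j+\delta_0(\mathrm{d}y_j)$. Put $J_0=0$ and $a_j=x_j+J_{j-1}$. Then $R_p$ is described by
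\[
0\le y_j\le a_j,\qquad J_j=a_j-y_j,\qquad 1\le j\le d,
\]
where $a_j$ depends only on $y_1,\dots,y_{j-1}$. The integrand is $\prod_{j\le d}e^{-(a_j-y_j)}$, and
\[
e^{-a}+\int_0^ae^{-(a-y)}\dd y=1\qquad\text{for all } a\ge0.
\]
Integrating $y_d,\dots,y_1$ in turn gives $1$.
\end{proof}

\subsection{Positive definiteness}

The individual terms of \eqref{eq:kernel} are not symmetric when $d\ge2$. To handle their sum, we identify its Fourier transform with an Ursell function of a repulsive gas. The sign of such functions is classical \cite{groeneveld,ss}, and we include the short argument.

\begin{proposition}\label{pro:pd}
The kernel $\Psi_\Delta$ is positive definite, and
\[
\hat\Psi_\Delta(\xi)\ge\frac{d+1}{d!}\prod_{j=1}^d\frac1{1+\xi_j^2}.
\]
\end{proposition}

\begin{proof}
Set $\xi_p=0$. The map $(z,u)\mapsto J=J^\sigma(z)+u(1,\dots,1)$ is a bijection from $\R^d\times[0,\infty)$ onto $[0,\infty)^p$. It preserves volume, since each linear piece and its inverse have integer coefficients. Moreover,
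\[
\sum_jJ_j=c_\sigma(z)+pu,\qquad \xi\cdot z=\sum_jJ_j(\xi_{\sigma(j)}-\xi_j).
\]
Integrating $\exp(-\sum_jJ_j+\ii\xi\cdot z)$ in both coordinate systems yields
\begin{equation}\label{eq:cycles}
\hat\Psi_\Delta(\xi)=\frac p{d!}\sum_\sigma\prod_{j=1}^pQ_{j\sigma(j)},
\qquad Q_{jk}=\frac1{1+\ii(\xi_j-\xi_k)}.
\end{equation}

Put $q_{jk}=(1+(\xi_j-\xi_k)^2)^{-1}\in(0,1]$. Cauchy's formula for $\det(1/(a_j+b_k))$, with $a_j=\frac12+\ii\xi_j$ and $b_k=\frac12-\ii\xi_k$, gives for every nonempty $I\subset\{1,\dots,p\}$
\begin{equation}\label{eq:cauchy}
\det(Q_{jk})_{j,k\in I}=\prod_{j,k\in I,\ j<k}(1-q_{jk}).
\end{equation}
Let $A_I$ be the sum of $\prod_{j\in I}Q_{j\sigma(j)}$ over the single cycles $\sigma$ on $I$. Let
\[
A'_I=(-1)^{|I|-1}\sum_G\prod_{e\in G}(-q_e),
\]
where $G$ runs over the edge sets of connected graphs with vertex set $I$. Both quantities equal $1$ for singletons. Decomposing permutations into cycles writes the left side of \eqref{eq:cauchy} as the sum, over partitions of $I$ into blocks $K$, of $\prod_K(-1)^{|K|-1}A_K$. Decomposing graphs into components writes the right side in the same way with $A'_K$. By induction on $|I|$, we obtain $A_I=A'_I$.

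Let $H$ be the random graph on $\{1,\dots,p\}$ that contains each edge $e$ independently with probability $q_e$. Then $A'_{\{1,\dots,p\}}=\mathbb{E}\,\vartheta(H)$, where for a graph $H$ with $v$ vertices
\[
\vartheta(H)=(-1)^{v-1}\sum_{G\subset H\text{ connected and spanning}}(-1)^{|G|}.
\]
This is $0$ for a disconnected graph and $1$ for a single vertex. Splitting the sum according to whether $G$ contains a given edge $e$ gives $\vartheta(H)=\vartheta(H-e)+\vartheta(H/e)$. Parallel edges created by the contraction may be merged, because the signs $(-1)^{|S|}$ of the nonempty subsets $S$ of a parallel class sum to $-1$. By induction, $\vartheta(H)\ge1$ for every connected $H$.

The sum in \eqref{eq:cycles} is therefore at least the probability that $H$ contains the star centered at $p$, which is $\prod_{j\le d}(1+\xi_j^2)^{-1}$. A continuous integrable function with nonnegative Fourier transform is positive definite.
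\end{proof}

\subsection{Fill distance}

\begin{theorem}[Products of simplices]\label{thm:simplex}
Suppose $\X$ is affinely equivalent to a product of simplices. There is a kernel satisfying Assumptions~\ref{as:kernel} and~\ref{as:lip} such that, for every fixed $\ell>0$, every DE sequence has $h_t=O(t^{-1/(3d)})$.
\end{theorem}

\begin{proof}
An affine change of variables preserves the assumptions and changes $h_t$ by a bounded factor. We may thus take $\X$ to be a product of standard simplices, and $\Psi$ the tensor product of the kernels \eqref{eq:kernel}. Constants below may depend on $\ell$.

Apply Proposition~\ref{pro:constant} to each factor with $L=1/\ell$, then rescale and normalize. This gives a probability measure $\mu$ on $\X$ with constant potential that dominates $c$ times Lebesgue measure on $\X$. Put $\zeta=t\mu-\sum_{i\le t}\delta_{x_i}$.

By \eqref{eq:cone}, $\X$ contains a ball $B(y,r)$ with $r=r_0h_t/D$ that contains none of $x_1,\dots,x_t$. Fix a nonzero smooth function $g_0\ge0$ supported in $B(0,1)$, and let $g(x)=g_0((x-y)/r)$. Then $\int g\dd\zeta\ge ctr^d$. On the other hand, Parseval's identity, the Cauchy--Schwarz inequality and Proposition~\ref{pro:pd} give
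\[
\Bigl(\int g\dd\zeta\Bigr)^2\le C\,\En(\zeta)\int|\hat g(\xi)|^2\prod_{j=1}^d(1+\xi_j^2)\dd\xi\le C\,\En(\zeta)\,r^{-d}.
\]
By Lemma~\ref{lem:herding}(b), $r^{3d}\le C(T_0^2+t)/t^2$.
\end{proof}

\section{Obstruction analysis}
\label{sec:obstruction}

We now prove necessary conditions. Small bandwidths restrict the normal directions of $\partial\X$, and large bandwidths restrict its vertices.

\subsection{Small bandwidths}

Assumption~\ref{as:kernel} is in force in this subsection. For a unit vector $n$, define the marginal kernel
\[
\phi_n(s)=\int_{n^\perp}\Psi(sn+w)\dd w.
\]
It is continuous, even, nonnegative, and $O(|s|^{-3})$ at infinity. Its Fourier transform is $\hat\Psi(\tau n)\ge0$, and its integral is $Z=\int\Psi$. Call $n$ \emph{flat} if there is a measure $\lambda$ on $[0,\infty)$ such that
\begin{equation}\label{eq:flat}
\phi_n*\lambda=1\quad\text{on }[0,\infty).
\end{equation}
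Since $\phi_n$ is bounded below near $0$, uniformly in $n$, any such $\lambda$ gives mass at most $M$ to every unit interval, where $M$ depends only on $\Psi$. Denote the set of flat directions by $F_\Psi$.

A boundary point of $\X$ is \emph{regular} if it has a unique supporting hyperplane.

\begin{lemma}\label{lem:blowup}
Suppose $\X$ has a regular boundary point $z$ whose inner normal $n$ is not flat. Then there are $c,\ell_0>0$ such that, for all $\ell\le\ell_0$, $\X$ contains a closed ball of radius $c\ell$ on which $U_\ell>E_\ell$.
\end{lemma}

\begin{proof}
Let $\tilde\mu_\ell$ be the image of $\mu_\ell/E_\ell$ under $x\mapsto(x-z)/\ell$, and let $\X_\ell$ be the image of $\X$. By \eqref{eq:kkt}, $\Psi*\tilde\mu_\ell\ge1$ on $\X_\ell$, with equality on $\supp\tilde\mu_\ell$. Choose $r_1$ with $\Psi\ge\frac12$ on $B(0,2r_1)$. Then $\tilde\mu_\ell$ belongs to the set $\mathcal M$ of measures giving mass at most $2$ to every open ball of radius $r_1$. This set is convex and vaguely compact. By the decay of $\Psi$, vague convergence in $\mathcal M$ implies locally uniform convergence of the convolutions with $\Psi$.

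Suppose the conclusion fails. Then there are $\ell_j\to0$ such that $\X_{\ell_j}$ contains no closed ball of radius $1/j$ on which $\Psi*\tilde\mu_{\ell_j}>1$. Pass to a subsequence with vague limit $\nu$. Let $\mathbb H=\{x:n\cdot x\ge0\}$. The sets $\X_{\ell_j}$ lie in $\mathbb H$ and, as $z$ is regular, eventually contain any compact subset of its interior. Thus $\nu$ is supported in $\mathbb H$ and $\Psi*\nu\ge1$ there. Strict inequality at an interior point would persist on a fixed ball for large $j$. Hence $\Psi*\nu=1$ on $\mathbb H$.

The measures in $\mathcal M$ that are supported in $\mathbb H$ and satisfy this identity form a nonempty compact convex set, invariant under translations along $n^\perp$. By the Markov--Kakutani theorem, these commuting continuous affine maps have a common fixed point. It is the product of a measure $\lambda$ on $[0,\infty)$ with Lebesgue measure on $n^\perp$. This $\lambda$ satisfies \eqref{eq:flat}, a contradiction.
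\end{proof}

To show that flat directions are scarce, we use an exact identity. It resembles the contact theorem of statistical mechanics \cite{lebowitz}, which equates the force of a fluid on a hard wall with its bulk pressure. The proof is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:contact}
Suppose \eqref{eq:flat} holds, and let $V=\phi_n*\lambda$ on $\R$. For every $s>0$,
\[
\int\bigl(1-V(x-s)\bigr)\dd\lambda(x)=\frac sZ.
\]
\end{lemma}

The identity forces the spectral measure $\Lambda$ to have a heavy tail near the line $\R n$. Put $b_n(\xi)=(1+\dist(\xi,\R n))^{-2}$.

\begin{proposition}\label{pro:flat}
There is $c_0>0$ such that
\begin{equation}\label{eq:spectral}
\int\bigl(1-\cos(s\,\xi\cdot n)\bigr)b_n(\xi)\dd\Lambda(\xi)\ge c_0s
\qquad\text{for } n\in F_\Psi,\ 0<s\le1.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $F_\Psi$ has zero one-dimensional Hausdorff measure;
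\item[(b)] $F_\Psi$ is finite if $\Psi$ is Lipschitz;
\item[(c)] $F_\Psi$ is empty if $\Psi$ is differentiable at $0$, or if $\Psi$ is isotropic and $d\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The integrand in Lemma~\ref{lem:contact} vanishes for $x\ge s$. Hence some $x\in[0,1]$ has $1-V(x-s)\ge s/(ZM)$. Since $V(x)=V(x+s)=1$, this reads
\[
\int G_s\dd\nu\ge\frac s{ZM},\qquad G_s(y)=2\Psi(y)-\Psi(y+sn)-\Psi(y-sn).
\]
Here $\nu$ is the product of $\lambda$ with Lebesgue measure on $n^\perp$, transported by $y\mapsto xn-y$. Its mass on unit balls is uniformly bounded, and $|G_s(y)|\le Cs\|y\|^{-d-2}$ for large $\|y\|$. We can therefore fix a smooth compactly supported cutoff $\chi$, depending only on $\Psi$, such that $\int\chi G_s\dd\nu\ge s/(2ZM)$. Now
\[
G_s(y)=2\int\bigl(1-\cos(s\,\xi\cdot n)\bigr)e^{\ii\xi\cdot y}\dd\Lambda(\xi),
\qquad \Bigl|\int\chi(y)e^{\ii\xi\cdot y}\dd\nu(y)\Bigr|\le Cb_n(\xi),
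\]
where the inequality follows by integrating by parts twice along $n^\perp$. This proves \eqref{eq:spectral}. Below we use $1-\cos(s\,\xi\cdot n)\le2\min\{1,s^2\|\xi\|^2\}$.

\medskip\noindent\textbf{(a)}
The unit vectors satisfying \eqref{eq:spectral} for all $s\in(0,1]$ form a compact set. Suppose it has positive one-dimensional Hausdorff measure. By Frostman's lemma \cite[Theorem 8.8]{mattila}, it carries a probability measure $\omega$ with $\omega(B(x,r))\le Cr$ for all $x$ and $r$. For $\xi\ne0$, the set $\{n:\dist(\xi,\R n)\le r\}$ lies in two balls of radius $2r/\|\xi\|$. Integrating over $r$ gives $\int b_n(\xi)\dd\omega(n)\le C/\|\xi\|$. Averaging \eqref{eq:spectral} over $\omega$ yields
\[
c_0\le C\int\min\bigl\{s\|\xi\|,(s\|\xi\|)^{-1}\bigr\}\dd\Lambda(\xi).
\]
The right side tends to zero as $s\to0$ by dominated convergence, a contradiction.

\medskip\noindent\textbf{(b)}
The average of $1-\cos(\xi\cdot x)$ over $B(0,s)$ is at least $c\min\{1,s^2\|\xi\|^2\}$. Thus, for all $s>0$,
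\begin{equation}\label{eq:tail}
\int\min\{1,s^2\|\xi\|^2\}\dd\Lambda(\xi)\le C\sup_{\|x\|\le s}(1-\Psi(x)).
\end{equation}
For a Lipschitz kernel, the right side is at most $C_1s$. Let $n_1,\dots,n_m$ be pairwise nonparallel flat directions. Then $\sum_jb_{n_j}\le2$ outside a bounded set. Summing \eqref{eq:spectral} gives $mc_0s\le4C_1s+O(s^2)$ as $s\to0$, so $m\le4C_1/c_0$.

\medskip\noindent\textbf{(c)}
If $\Psi$ is differentiable at its maximum $0$, the right side of \eqref{eq:tail} is $o(s)$, which excludes \eqref{eq:spectral}. If $\Psi$ is isotropic, $F_\Psi$ is rotation invariant, and (a) applies.
\end{proof}

\begin{theorem}[Persistent holes]\label{thm:holes}
Suppose Assumption~\ref{as:kernel} and one of the following conditions hold:
\begin{enumerate}
\item[(i)] $\Psi$ is Lipschitz and $\X$ is not a polytope;
\item[(ii)] $\partial\X$ has a connected, relatively open $C^1$ piece that lies in no hyperplane;
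\item[(iii)] $\Psi$ is differentiable at $0$, or $\Psi$ is isotropic and $d\ge2$.
\end{enumerate}
Then there are $c,\ell_0>0$ such that, for every fixed $\ell\le\ell_0$, some ball of radius $c\ell$ in $\X$ is visited only finitely often by every DE sequence. In particular, $\lim_th_t>0$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:herding}(a) and~\ref{lem:blowup}, it suffices to find a regular boundary point whose normal is not flat. A convex body is the intersection of its supporting half-spaces at regular points \cite[Theorem 18.8]{rockafellar}. So regular points exist, and in case (i) they have infinitely many normals. In case (ii), the normals of the piece form a connected set with more than one point, which has positive one-dimensional Hausdorff measure. Proposition~\ref{pro:flat} now applies in each case.
\end{proof}

\subsection{Large bandwidths and the planar classification}

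At large bandwidths, the kernel acts through its directional derivative $N$. We first show that $N$ is convex and has a crease for each flat direction.

\begin{lemma}\label{lem:norm}
Suppose Assumptions~\ref{as:kernel} and~\ref{as:lip} hold. Then $N(x)=\int|u\cdot x|\dd\rho(u)$ for a finite measure $\rho$ on the unit sphere, and $\rho(\{n,-n\})>0$ for every $n\in F_\Psi$.
\end{lemma}

\begin{proof}
Define $\Lambda_r$ by $\int g\dd\Lambda_r=r^{-1}\int g(r\xi)\dd\Lambda(\xi)$. By \eqref{eq:tail}, $\int\min\{1,s^2\|\xi\|^2\}\dd\Lambda_r\le C_1s$ for all $r,s>0$. In particular, for $T>0$,
\[
\Lambda_r(\|\xi\|\ge T)\le C_1/T,\qquad \int_{\|\xi\|\le1/T}\|\xi\|^2\dd\Lambda_r\le C_1/T.
\]
Along some sequence $r\to0$, the measures $\Lambda_r$ therefore converge to a symmetric measure $\Lambda_0$ on $\R^d\setminus\{0\}$, against all continuous functions bounded by a multiple of $\min\{1,\|\xi\|^2\}$. Hence
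\[
N(x)=\int(1-\cos(\xi\cdot x))\dd\Lambda_0(\xi).
\]
For $n\in F_\Psi$ and $r\le\epsilon\le1$, inequality \eqref{eq:spectral} with $s=r$ gives
\[
\int(1-\cos(\xi\cdot n))\,b_n(\xi/\epsilon)\dd\Lambda_r(\xi)\ge c_0.
\]
Letting $r\to0$ and then $\epsilon\to0$ shows that $\Lambda_0$ gives positive mass to the line $\R n$.

The measure in a L\'evy--Khintchine representation is unique \cite[Theorem 8.1]{sato}. Since $N(ax)=aN(x)$ for $a>0$, we obtain $\Lambda_0(aA)=\Lambda_0(A)/a$ for Borel sets $A$. In polar coordinates, $\Lambda_0$ is thus the product of a finite measure $\rho_0$ on the sphere with $r^{-2}\dd r$. As $\int_0^\infty(1-\cos rv)r^{-2}\dd r=\frac\pi2|v|$, we may take $\rho=\frac\pi2\rho_0$.
\end{proof}

Call a point $y$ of a polytope $\X$ \emph{two-level} if, for every facet normal $n$, the number $n\cdot y$ is the minimum or the maximum of $n\cdot x$ on $\X$. Such a point is a vertex, because the facet normals span $\R^d$.

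\begin{proposition}\label{pro:large}
Suppose Assumptions~\ref{as:kernel} and~\ref{as:lip} hold, and $\Psi$ fills $\X$ at arbitrarily small and arbitrarily large bandwidths. Then $\X$ is a polytope with flat facet normals. Moreover, there is a probability measure $\mu$, whose support consists of at least two two-level vertices, such that $\int N(x-y)\dd\mu(y)$ is constant for $x\in\X$.
\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{thm:holes} and Lemmas~\ref{lem:herding}(a) and~\ref{lem:blowup}. By Lemma~\ref{lem:norm}, $N$ is then a norm.

The functions $\ell(1-\Psi(\cdot/\ell))$ are uniformly Lipschitz, so they converge locally uniformly to $N$ as $\ell\to\infty$. Let $\mu$ be a weak limit of $\mu_\ell$ along a sequence $\ell\to\infty$ at which $\Psi$ fills $\X$. By Lemma~\ref{lem:herding}(a), $\int N(x-y)\dd\mu(y)$ is constant on $\X$. In particular, $\mu$ is not a point mass.

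Let $n$ be a facet normal. By Lemma~\ref{lem:norm}, this constant function is a convex function plus a positive multiple of the convex function $\int|n\cdot(x-y)|\dd\mu(y)$. The latter must therefore be affine on $\X$; compare \cite[Lemma A.9]{finch}. Its second derivative in the variable $n\cdot x$ is twice the image of $\mu$ under $y\mapsto n\cdot y$. So this image is supported at the endpoints of the interval $n\cdot\X$.
\end{proof}

\begin{theorem}[Planar classification]\label{thm:plane}
Let $d=2$, and consider kernels satisfying Assumptions~\ref{as:kernel} and~\ref{as:lip}. The following are equivalent:
\begin{enumerate}
\item[(i)] $\X$ is a triangle or a parallelogram;
\item[(ii)] for some kernel, $h_t\to0$ for every DE sequence at every fixed bandwidth;
\item[(iii)] some kernel fills $\X$ at arbitrarily small and arbitrarily large bandwidths.
\end{enumerate}
\end{theorem}

\begin{proof}
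Theorem~\ref{thm:simplex} shows that (i) implies (ii), which implies (iii). Assume (iii), and take $\mu$ from Proposition~\ref{pro:large}. Choose affine coordinates $(u_1,u_2)$ so that one point of $\supp\mu$ is the origin, its two edges lie along the positive axes, and each coordinate has maximum $1$ on $\X$. Every two-level point then lies in $\{0,1\}^2$.

Each remaining edge is defined by an inequality $a_1u_1+a_2u_2\le1$. Since the origin is two-level, $a_1u_1+a_2u_2\ge0$ on $\X$, so $a_1,a_2\ge0$. Thus $\X$ contains $[0,u_1]\times[0,u_2]$ whenever it contains $(u_1,u_2)$. In particular, it contains $e_1=(1,0)$ and $e_2=(0,1)$. If $(1,1)\in\X$, then $\X$ is the unit square.

Otherwise $\supp\mu\subset\{0,e_1,e_2\}$. Suppose $\supp\mu=\{0,e_1\}$. Comparing $\int N(x-y)\dd\mu(y)$ at $x=0$ and $x=e_1$ shows that the two masses are equal. Evaluating at $x=e_2$ then gives
\[
N(e_2)+N(e_1-e_2)=N(e_1).
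\]
By Lemma~\ref{lem:norm}, $N$ is a seminorm plus a positive multiple of $|u_2|$, so the left side is strictly larger. The support $\{0,e_2\}$ is excluded in the same way.

Hence $e_1$ and $e_2$ are both two-level, and each remaining edge has $a_1,a_2\in\{0,1\}$. Since $(1,1)\notin\X$, the inequality $u_1+u_2\le1$ occurs, and $\X$ is a triangle.
\end{proof}

\begin{remark}
The obstructions use only that $U_\ell$ is constant on $\X$. Theorem~\ref{thm:plane} therefore also classifies the planar convex bodies that, for some kernel in this class, carry a positive weight measure at every scale.
\end{remark}

\subsection{Decreasing bandwidths}

The optimization experiments of \cite{boke} use the Gaussian kernel with Silverman's rule $\ell_t\propto t^{-1/(d+4)}$. For isotropic kernels, we can locate the holes and follow them as the bandwidth decreases. Positive definiteness is not needed here.

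\begin{assumption}\label{as:iso}
We have $\Psi(x)=\psi(\|x\|)$, where $\psi$ is continuous, $\psi(0)=1$, and $\psi$ is $C^2$ with $\psi'<0$ on $(0,\infty)$. Moreover, $\psi$, $\psi'$ and $\psi''$ are $O(r^{-d-1})$ at infinity, and
\[
\limsup_{r\to0^+}\frac{r\psi''(r)}{|\psi'(r)|}<d-1.
\]
\end{assumption}

For $\psi(r)=\exp(-cr^\theta)$ the limit is $1-\theta$. The assumption thus covers the Gaussian kernel in every dimension, and every $\theta>0$ when $d\ge2$.

\begin{theorem}[Exact order of the fill distance]\label{thm:rate}
Suppose Assumption~\ref{as:iso} holds, $\ell_t$ is nonincreasing, and $K_t=t\ell_t^d$ is nondecreasing. There are constants $c,C,\ell_0,K_0>0$, depending only on $\X$ and $\Psi$, with the following property. If $\ell_{t_*}\le\ell_0$ and $K_{t_*}\ge K_0T_0$, then every DE sequence satisfies
\[
cK_{t_*}^{-1/d}\ell_t\le h_t\le C\ell_t\qquad\text{for all } t\ge t_*.
\]
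In particular, $h_t=\Theta(t^{-\alpha})$ if $\ell_t\propto t^{-\alpha}$ with $0<\alpha<1/d$.
\end{theorem}

\begin{proof}
Take $\ell_0\le1$ and $K_0\ge2$. Fix $t\ge t_*$, so that $t\ge K_t\ge2T_0$.

\medskip\noindent\textbf{Local upper bound.}
Averaging over $\X$ gives $\min W_s\le CK_s\le CK_t$ for $s\le t$. Suppose a ball of radius $\ell_t$ contains $m>T_0$ of the first $t$ points. The last of them, $x_{s+1}$, satisfies $\min W_s=W_s(x_{s+1})\ge\psi(2)(m-1)$. Hence
\begin{equation}\label{eq:upper}
\#\{i\le t:x_i\in B(x,\ell_t)\}\le CK_t\qquad\text{for all } x\in\R^d.
\end{equation}

\medskip\noindent\textbf{Local lower bound.}
Cover $\X$ by $C\ell_t^{-d}$ balls of radius $\ell_t$. One of them contains at least $cK_t$ of the points $x_{s+1}$ with $t/2\le s<t$. If $K_0$ is large, the last such point gives an $s$ with $\min W_s\ge cK_t$. Since $K_s\le K_t$, we have $\ell_s\le2\ell_t$. By \eqref{eq:upper} and the decay of $\psi$, the points outside $B(x,R\ell_t)$ contribute at most $CK_t/R$ to $W_s(x)$. For a large constant $R$, it follows that
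\begin{equation}\label{eq:lower}
\#\{i\le t:x_i\in B(x,R\ell_t)\}\ge cK_t\qquad\text{for all } x\in\X.
\end{equation}
This proves $h_t\le R\ell_t$.

\medskip\noindent\textbf{An empty boundary layer.}
Suppose $x=x_{t+1}$ has distance $\epsilon\ell_t$ from $\partial\X$, with $0<\epsilon\le1$. Let $z$ be a nearest boundary point and $n=(x-z)/\|x-z\|$. Then $n$ is an inner normal at $z$, so $v_i=n\cdot(x_i-z)/\ell_t\ge0$.

Discard the terms of $W_t$ with $x_i=x$. They are maximal at $x$, so $x$ still minimizes the remaining sum, which is $C^2$ near $x$. Put $r_i=\|x-x_i\|/\ell_t$ and $w_i=|\psi'(r_i)|/r_i$. The normal derivative vanishes at $x$ and the Laplacian is nonnegative, that is,
\begin{equation}\label{eq:stationary}
\sum_iw_iv_i=\epsilon\sum_iw_i,\qquad \sum_i\bigl(\psi''(r_i)-(d-1)w_i\bigr)\ge0.
\end{equation}
By Assumption~\ref{as:iso}, there are $\eta,\delta>0$ such that $\psi''(r_i)-(d-1)w_i\le-\eta w_i$ when $r_i\le\delta$. With \eqref{eq:upper}, this gives
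\[
\sum_iw_i\le\sum_{r_i>\delta}\bigl(w_i+\eta^{-1}|\psi''(r_i)|\bigr)\le CK_t.
\]
Take $\ell_0\le r_0/(R+2)$. By \eqref{eq:cone}, some ball $B(y,(R+2)\ell_t)$ lies in $\X\cap B(z,C\ell_t)$. The points in $B(y,R\ell_t)$ have $v_i\ge2$ and $1\le r_i\le C$, so \eqref{eq:lower} gives $\sum_iw_iv_i\ge cK_t$. By \eqref{eq:stationary}, $\epsilon\ge c_1$ for a constant $c_1\in(0,1]$.

\medskip\noindent\textbf{Lower bound on $h_t$.}
Since the bandwidths are nonincreasing, none of $x_{t_*+1},\dots,x_t$ lies in the layer $\{x\in\X:0<\dist(x,\partial\X)<c_1\ell_t\}$. By \eqref{eq:cone}, this layer contains a ball of radius $r=c_1r_0\ell_t/D$. By \eqref{eq:upper} at time $t_*$, the ball contains at most $CK_{t_*}$ of the first $t$ points. If $h_t<r/2$, the closed balls of radius $h_t$ around those points cover the concentric ball of radius $r/2$. Comparing volumes gives $(r/2)^d\le CK_{t_*}h_t^d$, which completes the proof.
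\end{proof}

BOKE maximizes $m_t+\beta_t(W_t+\varrho)^{-1/2}$, where $m_t$ is a weighted average of the observations and $\beta_t,\varrho>0$. Theorem~\ref{thm:rate} gives a lower bound on its regret.

\begin{corollary}
Run BOKE without noise, with the Gaussian kernel, Silverman's rule, a fixed initial design, deterministic tie-breaking, and any $\beta_t>0$. For every large $T$, there is a $1$-Lipschitz objective $f$ with
\[
\max_\X f-\max_{t\le T}f(x_t)\ge cT^{-1/(d+4)}.
\]
\end{corollary}

\begin{proof}
On the zero objective, $m_t\equiv0$ and BOKE produces a DE sequence. Let $y\in\X$ have distance $h_T$ from its first $T$ points, and set $f(x)=\max\{h_T-\|x-y\|,0\}$. BOKE makes the same first $T$ queries on $f$, so its regret is $h_T$.
\end{proof}

By comparison, a design with optimal fill distance has regret $O(T^{-1/d})$ on this class.

\section{Conclusions}
\label{sec:conclusions}

We showed that the shape of the decision set determines whether a suitable kernel can free DE from a bandwidth schedule. Within the Lipschitz positive definite kernels considered here, products of simplices admit such a kernel and non-polytopes do not. In the plane, the classification is complete. For standard isotropic kernels, the fill distance has the order of the bandwidth. These statements are asymptotic and are compatible with the finite-horizon experiments of \cite{boke}.

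Several questions remain open:
\begin{itemize}
\item \textbf{Other polytopes:} For $d\ge3$, there is a gap between Theorem~\ref{thm:simplex} and Proposition~\ref{pro:large}. In the plane, we do not know which polygons can be filled if only small bandwidths are required, or if Assumption~\ref{as:lip} is dropped.
\item \textbf{The rate on simplices:} We do not know whether the bound $O(t^{-1/(3d)})$ can be improved to the optimal order $t^{-1/d}$.
\item \textbf{Indefinite compactly supported kernels:} The Epanechnikov and quartic kernels, and the triangular kernel for $d\ge2$, are not covered. Proposition~\ref{pro:flat} can fail without positive definiteness. For the triangular kernel in $\R^3$, $\phi_n(s)+\phi_n(1-s)$ is constant on $[0,1]$, so equal masses at the nonnegative integers make every direction flat.
\end{itemize}

\appendix
\section{Omitted proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:herding}}

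Let $\mu$ be $\mu_\ell$ in part (a) and the given measure in part (b). Denote its potential by $U$ and its energy by $E$. In both cases $U\ge E$ on $\X$. Put $D_t=\sum_{i\le t}(U(x_i)-E)\ge0$ and
\[
P_t=\sum_{i,j\le t}k(x_i,x_j)-t^2E=\En\Bigl(\sum_{i\le t}\delta_{x_i}-t\mu\Bigr)+2tD_t.
\]
For $t\ge T_0$, we have $W_t(x_{t+1})\le\int W_t\dd\mu=tE+D_t$. Hence
\[
P_{t+1}-P_t=2W_t(x_{t+1})+1-(2t+1)E\le2D_t+1.
\]
In part (b), $D_t=0$ and $P_{T_0}\le T_0^2$, which proves the claim.

In part (a), positive definiteness gives $2D_t\le P_t/t$. Thus $P_{t+1}/(t+1)\le P_t/t+1/(t+1)$, and $P_t=O(t\ln t)$. By the Cauchy--Schwarz inequality for $\En$, we have $|W_t-tU|\le\sqrt{P_t}$. So $W_t/t\to U$ uniformly, and $U(x_t)\to\min_\X U=E$. If $h_t\to0$, every point of $\X$ is an accumulation point. \qed

\subsection{Proof of Lemma~\ref{lem:contact}}

Write $\phi=\phi_n$. We repeatedly use that $\phi(z)=O(|z|^{-3})$ and that $\lambda$ has bounded mass on unit intervals. In particular, $V$ is bounded.

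The integral $\int_0^X\phi(x-y)\dd x$ differs from $Z\mathbf 1_{[0,X]}(y)$ by at most $C(1+\dist(y,\{0,X\}))^{-2}$. Integrating \eqref{eq:flat} over $[0,X]$ therefore gives $\lambda([0,X])=X/Z+O(1)$. Consequently,
\begin{equation}\label{eq:density}
\lim_{a\to0^+}a\int e^{-2ax}\dd\lambda(x)=\frac1{2Z}.
\end{equation}
For $0<a\le1$, define a symmetric measure $\Gamma_a$ on $\R$ by
\[
\int g\dd\Gamma_a=a\iint g(x-y)e^{-a(x+y)}\dd\lambda(x)\dd\lambda(y).
\]
Since $e^{-a(x+y)}\le e^{-2ax}+e^{-2ay}$, these measures have uniformly bounded mass on unit intervals. Let $\Gamma$ be a vague limit along a sequence $a\to0$. The convergence holds against all continuous functions that are $O(|z|^{-2})$ at infinity. We claim that, with $\kappa(z)=z\phi(z)$,
\begin{equation}\label{eq:bulk}
\phi*\Gamma\equiv\frac1{2Z},\qquad \kappa*\Gamma\equiv0.
\end{equation}

For the first identity, use $|e^{-a(x+y)}-e^{-2ax}|\le a|x-y|(e^{-2ax}+e^{-2ay})$. For fixed $u$, it gives
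\[
\int\phi(z+u)\dd\Gamma_a(z)=a\int e^{-2ax}V(x+u)\dd\lambda(x)+O(a).
\]
As $V(x+u)=1$ for large $x$, \eqref{eq:density} applies.

For the second identity, let $\eta$ be an even, smooth, compactly supported mollifier. The continuous function $\Gamma*\eta*\eta$ is a pointwise limit of autocorrelations, so it is positive definite. By Bochner's theorem, it equals $\int e^{\ii\tau x}\dd\beta(\tau)$ for a finite measure $\beta$. Its convolution with $\phi$ is constant, so $\beta$ is carried by $\{0\}\cup\{\hat\phi=0\}$. The function $\hat\phi$ is $C^1$, even and nonnegative, so its derivative vanishes on this set. Since $\hat\kappa=-\ii\hat\phi'$, we obtain $\kappa*\Gamma*\eta*\eta=0$. Shrinking the mollifier proves \eqref{eq:bulk}.

Now fix $s>0$, and let $g(z)=\phi(z+s)-\phi(z-s)$. This function is odd, so
\[
I_a:=\int e^{-2ax}\bigl(V(x+s)-V(x-s)\bigr)\dd\lambda(x)
=\iint\frac{e^{-2ax}-e^{-2ay}}2\,g(x-y)\dd\lambda(x)\dd\lambda(y).
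\]
In the first integral, $V(x+s)=1$ and the integrand vanishes for $x\ge s$. Hence $I_a\to\int(1-V(x-s))\dd\lambda(x)$.

In the double integral, the fraction equals $-e^{-a(x+y)}\sinh(a(x-y))$. For $u\ge0$, we have $0\le e^{-u}(\sinh u-u)\le u(1-e^{-u})\le u^{3/2}$. Replacing the hyperbolic sine by its argument thus changes the fraction by at most $(a|x-y|)^{3/2}(e^{-2ax}+e^{-2ay})$. It follows that
\[
I_a=-\int zg(z)\dd\Gamma_a(z)+O(a^{1/2}).
\]
Finally,
\[
-zg(z)=s\phi(z+s)+s\phi(z-s)-\kappa(z+s)+\kappa(z-s).
\]
By \eqref{eq:bulk}, $I_a\to s/Z$ along the chosen sequence. \qed

\end{document}
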